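# An Elementary Error Analysis of Total Variation Minimization for Data Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization is a standard way to fill in missing entries of signals and images. Cai, Choi and Wei bounded its error under random entrywise sampling by means of a uniform law of large numbers and a covering number estimate. This paper gives a short, self-contained proof of their theorem that uses neither tool. We list the grid along a path, check that no segment of the path is badly undersampled, and integrate over the level sets of the squared error. The argument also squares their rate, with the same noise term and the same probability. We then apply the sharper bound to data with a sparse gradient and to samples of $BV$ functions.

**Keywords:** total variation, missing data restoration, error estimation, sampling inequality, coarea formula

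## 1. Introduction

A common remedy for missing entries in a signal or an image is to choose, among all arrays consistent with the observations, one of least total variation (TV). We study this method for the observation model

$$
g[k]=f[k]+\varepsilon[k],\qquad k\in\Lambda\subseteq\Omega=\{0,1,\dots,N-1\}^d. \tag{1.1}
$$

Here $f$ is the true data, $\varepsilon$ is the measurement error, and nothing is observed outside $\Lambda$. Write $n=|\Omega|\ge2$, $m=|\Lambda|\ge1$ and $\rho=m/n$, and let $\bar g$ be the mean of $g$ on $\Lambda$. Given a noise level $\eta$ with

$$
\frac1m\sum_{k\in\Lambda}|\varepsilon[k]|^2\le\eta^2\le\operatorname{Var}(g):=\frac1m\sum_{k\in\Lambda}|g[k]-\bar g|^2, \tag{1.2}
$$

the restored data $u^\Lambda$ is any solution of

$$
\min_{u\in\mathbb R^\Omega}\ \|\nabla u\|_1\quad\text{subject to}\quad\frac1m\sum_{k\in\Lambda}|u[k]-g[k]|^2\le\eta^2, \tag{1.3}
$$

where

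$$
\|\nabla u\|_1=\sum_{j=1}^d\ \sum_{k,\,k+e_j\in\Omega}|u[k+e_j]-u[k]|.
$$

We call the pairs $\{k,k+e_j\}$ in this sum the *edges* of the grid.

The set $\Lambda$ is drawn uniformly from the $m$-subsets of $\Omega$, and nothing else is random. Both $f$ and $g$ take values in $[0,M]$, where $M\ge1$. The main theorem of Cai, Choi and Wei [2, Theorem 2.5] states that if $g$ is nonconstant and $\|\nabla f\|_1\le C_fn^b$ with $b\in[0,1)$, then

$$
\frac1n\|u^\Lambda-f\|_{\ell_2(\Omega)}^2\le\tilde c\,\rho^{-1/2}n^{-\frac{1-b}2}(\log_2n)^{3/2}+\frac{16}3\eta^2 \tag{1.4}
$$

with probability at least $1-n^{-1}$. The constant is

$$
\tilde c=\frac{64}3M^2\Big(4+3\sqrt{10(2a+b)C_f(d+2C_f)}\Big) \tag{1.5}
$$

for some $a\ge1-b$. Our aim is a simple proof of this theorem, including its constants.

Most recovery guarantees for TV minimization come from compressed sensing. Candès, Romberg and Tao [6] recovered signals with a sparse gradient from random Fourier samples. Needell and Ward [14] obtained stable recovery of images from a restricted isometry property, Cai and Xu [5] treated Gaussian measurements, and Adcock, Dexter and Xu [1] treated Fourier and Walsh sampling. For entrywise samples on a graph, Jung et al. [11] gave guarantees under a flow condition on the sampling set.

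The work closest to ours is [2] itself. It follows the analysis of frame based recovery by Cai, Shen and Ye [4], which was developed further in [3]. To our knowledge, the proof in [2] is the only earlier proof of (1.4). It first invokes a uniform law of large numbers from [4] to reduce the problem to the covering number of a TV ball. It then quantizes that ball with a lemma of [4] based on the max-flow min-cut theorem, counts the possible integer gradients, and chooses the covering radius to balance the resulting terms.

Our proof replaces all of these steps by one inequality, Theorem 2.2. It bounds the mean of a nonnegative array by $4/3$ times its sample mean plus a small multiple of its TV. Its proof needs only Markov's inequality and a union bound over at most $n^2$ sets.

The ingredients are classical:

- Passing from intervals to functions of bounded variation is the idea of Koksma's inequality [12]. See Harman [9] for a version based on level sets, and [7] for the discrete coarea formula.
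- Padilla, Scott, Sharpnack and Tibshirani [15] reduced TV on a graph to TV on a path in their study of denoising.
- Accepting a multiplicative loss in return for a smaller additive error is the principle behind relative deviation bounds [17]. One-sided sampling inequalities are also an established tool in recovery problems [13].

What we add is the observation that these ideas together give (1.4) directly, and with a better rate.

Section 2 states the sampling inequality and derives the main theorem from it. Sections 3 and 4 give two short applications, which the proof does not use. Section 5 proves the sampling inequality, and Section 6 concludes.

## 2. Error bound for TV minimization

We first check that solutions stay in the range of the data. This is [2, Lemma 2.1], and we prove it by the same truncation idea.

**Lemma 2.1.** *If $g\in[0,M]^\Lambda$ and $\eta^2\le\operatorname{Var}(g)$, then every solution $u$ of (1.3) lies in $[0,M]^\Omega$.*

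*Proof.* If $u$ is a constant $c$, the constraint reads $\operatorname{Var}(g)+(c-\bar g)^2\le\eta^2$, so $c=\bar g\in[0,M]$.

Suppose that $u$ is nonconstant and takes a value $t\notin[0,M]$. The grid is connected, so some edge $\{k,l\}$ has $u[k]=t\ne u[l]$. Replace $u$ by $\min\{\max\{u,0\},M\}$. This increases no residual on $\Lambda$ and no absolute difference across an edge, and it strictly decreases the absolute difference across $\{k,l\}$. That contradicts the minimality of $u$. $\square$

The constraint in (1.3) controls the error on $\Lambda$, and minimality controls its TV. The next theorem shows that these two quantities control the error on all of $\Omega$. It is proved in Section 5.

**Theorem 2.2 (sampling inequality).** *With probability at least $1-n^{-1}$, every $h:\Omega\to[0,\infty)$ satisfies*

$$
\frac1n\sum_{k\in\Omega}h[k]\le\frac43\cdot\frac1m\sum_{k\in\Lambda}h[k]+\frac{8\ln n}m\,\|\nabla h\|_1. \tag{2.1}
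$$

Applying (2.1) to the squared error gives the main result.

**Theorem 2.3.** *With probability at least $1-n^{-1}$, the set $\Lambda$ has the following property. For all $f\in[0,M]^\Omega$, $g\in[0,M]^\Lambda$ and $\eta$ satisfying (1.1) and (1.2), every solution $u^\Lambda$ of (1.3) obeys*

$$
\frac1n\|u^\Lambda-f\|_{\ell_2(\Omega)}^2\le\frac{32M\|\nabla f\|_1\ln n}m+\frac{16}3\eta^2. \tag{2.2}
$$

*If also $\|\nabla f\|_1\le C_fn^b$ with $b\in[0,1)$, then (1.4) holds with the constant (1.5), for every $a\ge1-b$.*

*Proof.* Fix a set $\Lambda$ for which (2.1) holds for all $h\geq 0$, and take $h=(u^\Lambda-f)^2$. By (1.3) and (1.2),

$$
\frac1m\sum_{k\in\Lambda}h[k]\le\frac2m\sum_{k\in\Lambda}\Big(|u^\Lambda[k]-g[k]|^2+|\varepsilon[k]|^2\Big)\le4\eta^2.
$$

By (1.2), $f$ is feasible for (1.3), so $\|\nabla u^\Lambda\|_1\le\|\nabla f\|_1$. Lemma 2.1 gives $|u^\Lambda-f|\le M$, and $x\mapsto x^2$ is $2M$-Lipschitz on $[-M,M]$. Hence

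$$
\|\nabla h\|_1\le2M\|\nabla(u^\Lambda-f)\|_1\le4M\|\nabla f\|_1.
$$

Substituting these two bounds into (2.1) proves (2.2).

The left side of (2.2) is also at most $M^2$. Since $m=\rho n$ and $\min\{x,y\}\le\sqrt{xy}$ for $x,y\geq 0$,

$$
\frac1n\|u^\Lambda-f\|_{\ell_2(\Omega)}^2-\frac{16}3\eta^2
\le\min\Big\{M^2,\ \frac{32MC_f\ln n}{\rho\,n^{1-b}}\Big\}
\le\sqrt{32M^3C_f}\ \rho^{-1/2}n^{-\frac{1-b}2}(\ln n)^{1/2}.
$$

We have $\ln n\le(\log_2n)^3$ for $n\ge2$. Moreover $\sqrt{32M^3C_f}\le64M^2\sqrt{C_f}\le\tilde c$, because $M\ge1$ and $2a+b\ge1$. This proves (1.4). $\square$

**Remark 2.4.** In [2] the first inequality of (1.2) is written $\operatorname{Var}(\varepsilon)\le\eta^2$. It is used there, just after equation (2.5), to conclude that $f$ satisfies the constraint, and (1.2) states exactly that. A bound on the centered variance alone would not suffice for (1.4): if $\Lambda=\Omega$, $\eta=0$ and $\varepsilon$ is a constant $c\neq0$, then the error is $c^2$ for every $n$.

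## 3. Application to data with a sparse gradient

If $f\in[0,M]^\Omega$ changes value across at most $s$ edges, then $\|\nabla f\|_1\le Ms$. Thus (2.2) gives the following bound.

**Corollary 3.1.** *In the setting of Theorem 2.3, suppose that $f$ changes value across at most $s$ edges. Then, with probability at least $1-n^{-1}$,*

$$
\frac1n\|u^\Lambda-f\|_{\ell_2(\Omega)}^2\le32M^2\,\frac{s\ln n}m+\frac{16}3\eta^2.
$$

The corresponding term in [2, Theorem 3.1], where sparsity is counted by grid points, has order $\sqrt{s/m}\,(\log_2n)^{3/2}$. The next example shows that the order $s/m$ cannot be improved in general.

**Example 3.2.** Let $d=M=1$, $\eta=0$ and $n=4mL$ with $L\in\mathbb N$, and let $1\le q\le m$. Cut the first $2qL$ points into $q$ blocks of length $2L$. Let $f=1$ on the second half of each block and $f=0$ elsewhere, so that $s=2q$.

Give each point the value of the last sample at or before it, or the value of the first sample if there is none. By the triangle inequality, this interpolant $u^\Lambda$ solves (1.3). A block contains no sample with probability at least $1-2L\rho=1/2$. On such a block $u^\Lambda$ is identically $0$ or identically $1$, so the squared error there is $L$. Therefore

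$$
\mathbb E\,\frac1n\|u^\Lambda-f\|_{\ell_2(\Omega)}^2\ge\frac{qL}{2n}=\frac s{16m}.
$$

Corollary 3.1 bounds the same expectation above by $32s\ln n/m+1/n$.

## 4. Application to samples of two dimensional $BV$ functions

Let $d=2$ and $N=2^J$ with $J\ge1$. Let $F:(0,1)^2\to[0,M]$ have bounded variation, and let $\mathrm{TV}(F)$ be the total mass of $|\partial_1F|+|\partial_2F|$. As in [2, Section 4], take $f[k]$ to be the average of $F$ over the square $Q_k=N^{-1}(k+(0,1)^2)$.

**Corollary 4.1.** *For this $f$, in the setting of Theorem 2.3, with probability at least $1-2^{-2J}$,*

$$
2^{-2J}\|u^\Lambda-f\|_{\ell_2(\Omega)}^2\le45M\,\mathrm{TV}(F)\,\rho^{-1}J\,2^{-J}+\frac{16}3\eta^2.
$$

*Proof.* For $j=1,2$,

$$
\sum_{k,\,k+e_j\in\Omega}|f[k+e_j]-f[k]|\le N^2\sum_{k,\,k+e_j\in\Omega}\int_{Q_k}|F(x+e_j/N)-F(x)|\,dx\le N\,|\partial_jF|\big((0,1)^2\big).
$$

The last step is the usual translation estimate. It follows from the fundamental theorem of calculus for smooth $F$, and by mollification in general. Hence $\|\nabla f\|_1\le2^J\,\mathrm{TV}(F)$. Now apply (2.2) with $m=\rho\,2^{2J}$ and $32\ln n=64J\ln2\le45J$. $\square$

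For comparison, the rate in [2, Theorem 4.2] is $\rho^{-1/2}J^{3/2}2^{-J/2}$.

## 5. Proof of the sampling inequality

We need one tail estimate. It is a case of the Chernoff bound for sampling without replacement [10], and we include the standard argument by product expansion (cf. [8, 16]).

**Lemma 5.1.** *For each fixed $I\subseteq\Omega$, the inequality*

$$
\rho|I|\le\tfrac43|I\cap\Lambda|+8\ln n \tag{5.1}
$$

*fails with probability at most $n^{-3}$.*

*Proof.* Given that $i$ specified points lie outside $\Lambda$, any other point lies in $\Lambda$ with probability $m/(n-i)\ge\rho$. So $\mathbb P\{S\cap\Lambda=\emptyset\}\le(1-\rho)^{|S|}$ for every $S\subseteq\Omega$. We apply this to each term in the expansion of the product below. Since $e^{-1/2}\le5/8$,

$$
\mathbb E\,e^{-|I\cap\Lambda|/2}\le\mathbb E\prod_{k\in I}\Big(\tfrac58+\tfrac38\mathbf 1_{\{k\notin\Lambda\}}\Big)\le\Big(\tfrac58+\tfrac38(1-\rho)\Big)^{|I|}\le e^{-3\rho|I|/8}.
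$$

Thus $Z=\exp\big(\frac38\rho|I|-\frac12|I\cap\Lambda|\big)$ has mean at most $1$. Inequality (5.1) fails exactly when $Z>n^3$, so Markov's inequality finishes the proof. $\square$

*Proof of Theorem 2.2.* We pass from segments to sets, and then to functions.

*Segments.* List the points of $\Omega$ in snake order, so that consecutive points are joined by an edge. For $d=1$ this is the natural order. For $d>1$, visit the slices $k_d=0,\dots,N-1$ in turn, running through the $(d-1)$-dimensional list alternately forwards and backwards.

A *segment* is a nonempty set of consecutive points of the list. There are at most $n^2$ segments. By Lemma 5.1, all of them satisfy (5.1) with probability at least $1-n^{-1}$. Fix a set $\Lambda$ for which they do.

*Sets.* We claim that every $A\subseteq\Omega$ satisfies

$$
\rho|A|\le\tfrac43|A\cap\Lambda|+8\ln n\,\|\nabla\mathbf 1_A\|_1. \tag{5.2}
$$

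For $A=\Omega$ this reads $m\le\frac43m$. Otherwise, split $A$ into its maximal segments, say $q$ of them. None is the whole list, so each is joined by an edge to a point outside $A$. These $q$ edges are distinct, because their endpoints in $A$ lie in different segments. Hence $q\le\|\nabla\mathbf 1_A\|_1$, and summing (5.1) over the $q$ segments gives (5.2).

*Functions.* Given $h\ge0$, let $A_t=\{k\in\Omega:h[k]>t\}$. For all $k,l\in\Omega$,

$$
h[k]=\int_0^\infty\mathbf 1_{A_t}[k]\,dt,\qquad|h[k]-h[l]|=\int_0^\infty\big|\mathbf 1_{A_t}[k]-\mathbf 1_{A_t}[l]\big|\,dt.
$$

Taking $A=A_t$ in (5.2) and integrating over $t>0$ therefore gives

$$
\rho\sum_{k\in\Omega}h[k]\le\frac43\sum_{k\in\Lambda}h[k]+8\ln n\,\|\nabla h\|_1.
$$

Dividing by $m=\rho n$ yields (2.1). $\square$

**Remark 5.2.** With the factor $1$ in place of $4/3$, the additive error for segments would be of order $\sqrt m$ at a fixed density $\rho<1$. The argument would then give a Koksma-type bound of order $M\|\nabla f\|_1/\sqrt m$, which need not tend to zero when $b\ge1/2$. The particular value $4/3$ is chosen to match the noise term $\frac{16}3\eta^2$ in (1.4).

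## 6. Conclusion

The error bound of Cai, Choi and Wei follows from a single property of the sampling set: every segment of one path through the grid satisfies (5.1). The same property gives the sharper estimate (2.2), which is optimal up to a logarithmic factor for noise-free data in one dimension. The sampling inequality uses only the edges of that path. A natural next step is to use the remaining edges to find the best dependence on $\rho$ when $d\ge2$.
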